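# A Sharp Information Threshold for Preconditioned Lasso Algorithms on Designs with Incoherent Row Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned Lasso algorithms multiply $X$ and $y$ on the left by matrices $P_X,P_y$ and then run the Lasso. Some compute these matrices from $X$ alone, while others also consult $y$. We determine what consulting $y$ is worth for signed support recovery. We consider $n\times p$ designs whose whitened Gram matrix is entrywise within $(\log p)^{-6}$ of the identity, and signals with random signs on a random support of size $k=p^{\theta+o(1)}$, $\theta<1$. If the preconditioner carries at most $p^b$ nats of information about the response, the sharp sample size threshold is
$$n=2\,(1-\min\{b,\theta\})\,k\log p .$$
Below it, every such algorithm fails at every penalty, even without noise. Above it, a rank-one modification of whitening succeeds when the noise is polynomially small. The formula connects Wainwright's threshold $2k\log p$ to the Donoho–Tanner threshold $2k\log(p/k)$. As a corollary, the latter is the sharp threshold of basis pursuit for every design in our class, including deterministic ones.

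## 1 Introduction

Consider the linear model
$$y=X\beta^*+w, \tag{1}$$
where $X$ is $n\times p$, the vector $\beta^*$ has support $S$ of size $k$, and $w$ is noise. We wish to recover the signed support $\operatorname{sgn}(\beta^*)$. Correlated columns can prevent the Lasso from doing so, and several authors have proposed to transform the data first [10, 11, 14]. Wauthier, Jojic and Jordan [22] put these proposals in a common form. One chooses $P=(P_X,P_y)$, sets $\bar X=P_XX$ and $\bar y=P_yy$, and solves
$$\text{Preconditioned Lasso:}\qquad \hat\beta\in\operatorname{argmin}_{\beta}\ \frac1{2n}\|\bar y-\bar X\beta\|_2^2+\lambda\|\beta\|_1 . \tag{2}$$
They compare particular choices of $P$ through the range of penalties at which recovery succeeds.

Their class raises a question that comparisons between its members do not answer: how well can any member do? The answer must depend on how $P$ is chosen, because the class includes preconditioners computed from the response [14]. We measure this dependence by the *budget* $B$, the mutual information between $P$ and $y$. Mutual information is used in a similar way in adaptive data analysis [15].

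Two thresholds are known for Gaussian designs with independent entries. The Lasso needs about $2k\log p$ observations for signed support recovery [7, 21]. Noiseless basis pursuit needs about $2k\log(p/k)$ when $k/p$ is small [6]. The gap between the two methods is studied in [16, 18].

Less is known outside this setting. For incoherent tight frames and random signals, $Ck\log p$ observations suffice with a large constant $C$ [3, 19]. Experiments indicate that many deterministic designs share the Gaussian basis pursuit threshold [13], and related universality theorems exist when $n$ and $p$ are proportional [8]. The guarantees for preconditioning in [11, 14] are sufficient conditions for particular algorithms. The lower bounds of Kelner et al. [12] concern a change of basis in $\beta$, which is a different operation.

We treat designs that whitening makes incoherent, and signals with random support and signs. Our contributions are as follows.

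1. Suppose $n\sim2ck\log p$ with $1-\theta<c<1$. We show that every algorithm of the form (2) either has budget at least $p^{1-c-o(1)}$ or makes at least that many sign errors at every penalty. If $c<1-\theta$, no budget suffices.
2. We show that the required budget exponent $1-c$ is attained when the noise is polynomially small.
3. We deduce the sharp constant for basis pursuit on all these designs.

We are not aware of earlier lower bounds that cover response-dependent left preconditioners, or of an earlier proof of the constant in the third statement for such a class of deterministic designs.

Section 2 computes the budgets of existing algorithms, and Section 3 sets out the assumptions. Section 4 gives the lower bound and Section 5 the matching construction. Section 6 discusses what remains open. Complete proofs follow in the supplementary material.

## 2 Preconditioned Lasso Algorithms and Their Budgets

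Fix $X$. A *scheme* is a random pair $P=(P_X,P_y)$ of $n\times n$ matrices, jointly distributed with $(\beta^*,w)$. Its budget, in nats, is
$$B=I\big((\beta^*,w);P\big). \tag{3}$$
If $P$ is computed from $X$, $y$ and independent random bits, then $B=I(y;P)$. Dependence on $X$ is free. We impose no restriction on rank, condition number or computing time.

**Jia and Rohe [11] (JR).** This algorithm whitens the design. Up to scale, it uses
$$P_X=P_y=P_0\triangleq\sqrt{p/n}\,(XX^\top)^{-1/2}, \tag{4}$$
so $B=0$.

**Huang and Jojic [10] (HJ).** Both matrices project onto $q$ left singular vectors of $X$. Thus $B=0$ for fixed $q$, and $B\le\log n$ however $q$ is tuned.

**Paul et al. [14] (PBHT).** Here $P_X=I$, and $P_y$ is a projection determined by the $q$ columns most correlated with $y$. Thus $B\le\log\binom pq\le q\log p$.

**The best of a list.** One may prepare any finite list of preconditioners from $X$ and let an oracle choose among them after seeing $\beta^*$ and $w$. The budget is at most the logarithm of the length of the list.

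## 3 Comparative Framework

### 3.1 Conditions for signed support recovery

Following [22], we do not charge an algorithm for choosing its penalty. Define
$$\operatorname{Err}(P)=\min_{\lambda>0}\ \min_{\hat\beta\text{ solves (2)}}\ \#\{j:\operatorname{sgn}\hat\beta_j\ne\operatorname{sgn}\beta^*_j\}. \tag{5}$$
Whenever the interval of successful penalties studied in [22] is nonempty, $\operatorname{Err}(P)=0$.

Let $W\subset\mathbb R^p$ be the row space of $X$. The optimality conditions for (2) say that
$$v=\frac{\bar X^\top(\bar y-\bar X\hat\beta)}{n\lambda}\quad\text{satisfies}\quad \|v\|_\infty\le1,\qquad v_j=\operatorname{sgn}\hat\beta_j\ \text{ if }\hat\beta_j\neq0 . \tag{6}$$
We call $v$ the *certificate*. It lies in $W$ for every $P$.

### 3.2 Designs and signals

Write $Z=P_0X$, with columns $z_j$, and let $G=Z^\top Z$. Then $G$ is $p/n$ times the orthogonal projector onto $W$. We assume the following throughout, as $p\to\infty$.

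**(A1)** $k\to\infty$, $\ \log k/\log p\to\theta\in[0,1)$, and $n/(2k\log p)\to c\in(0,\infty)$.

**(A2)** $X$ has rank $n$, and every entry of $G-I$ is at most $\delta\triangleq(\log p)^{-6}$ in absolute value.

**(A3)** $S$ is uniform among sets of size $k$. Given $S$, the magnitudes $|\beta^*|$ and the noise $w$, the vector $s=\operatorname{sgn}(\beta^*_S)$ is uniform on $\{\pm1\}^S$.

Condition (A2) involves only the row space, so the columns of $X$ itself may be strongly correlated. It holds for every unit-norm tight frame with coherence at most $\delta$, and for its invertible left multiples.

Standard concentration bounds give entries of order $\sqrt{\log p/n}$ for random rows of a Hadamard matrix and for uniformly distributed row spaces. These therefore satisfy (A2) with high probability when $\theta>0$. The second case includes independent Gaussian entries. It also includes Gaussian rows whose covariance has uniformly random eigenvectors and arbitrary positive eigenvalues, a model considered in [11].

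Put $\nu=k/n$ and $g_j=G_{Sj}\in\mathbb R^S$ for $j\notin S$. The randomness of the support enters only through the next lemma.

**Lemma 1.** *There are a constant $C_0$ and a sequence $\varepsilon_p\to0$ such that, with probability tending to one,*
$$\|G_{SS}-I\|\le\varepsilon_p,\qquad \big|\langle g_j,g_l\rangle-\nu\mathbf 1\{j=l\}\big|\le C_0\delta\quad\text{for all }j,l\notin S. \tag{7}$$

We call a support satisfying (7) *regular*.

## 4 General Limits

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Let $0<a<\min\{1-c,\theta\}$. Every scheme with $B\le p^a$ satisfies $\mathbb P(\operatorname{Err}(P)\le p^a)\to0$.*

*(b) If $c<1-\theta$, there is $\kappa_0>0$ such that, with probability tending to one, $\operatorname{Err}(P)>\kappa_0k$ for all pairs $P$ simultaneously.*

*In particular, if $b\ge0$ and $c<1-\min\{b,\theta\}$, every scheme with $B\le p^b$ recovers the signed support with probability tending to zero.*

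The proof rests on a dimension count. Fix the support, magnitudes, noise, preconditioner and penalty. A successful certificate is then an affine function of the $k$ signs, so the successful certificates span at most $k+1$ dimensions. The next lemma shows that this is too few.

**Lemma 2.** *Let $0<a<1-c$. There is $\kappa\in(0,1)$ such that the following holds for large $p$ and every regular $S$. Let $E\subseteq W$ be a linear subspace, and let $v:\{\pm1\}^S\to E$ be any map with*
$$\max_s\|v(s)\|_\infty\le1+p^{-1/2},\qquad D\triangleq\mathbb E_s\|v_S(s)-s\|_2^2\le\kappa k .$$
*Then*
$$\dim E-k+D>\min\{p^a,n\}. \tag{8}$$

Here is an outline of the argument. Since $v(s)\in W$ is close to $s$ on the support, its other coordinates must correlate with the linear forms $\langle g_j,s\rangle$. Since those coordinates are bounded, they must also correlate with certain higher-degree functions of $s$. These functions are nearly orthogonal, so correlating with them requires many extra dimensions.

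Talagrand's inequality extends certificates from a set of signs of probability $\pi$ to the whole cube, with $D=O(\log(1/\pi))$. Hence any fixed preconditioner succeeds with probability at most $\exp(-p^{a})$ in the range of part (a). This is small enough to survive a response-dependent choice of $P$.

**Consequences for HJ and JR.** Neither improves on $2k\log p$. Nor does an oracle choosing among $\exp(p^{o(1)})$ preconditioners. Theorem 2 will show that JR attains this threshold at low noise.

**Consequences for PBHT.** Screening $q\le p^b$ columns, with $b<\theta$, cannot lower the threshold below $2(1-b)k\log p$. This holds for any screening rule and any way of building $(P_X,P_y)$ from $X$ and the selected set.

**Remarks.** The proof of part (a) uses only $I(s;P\mid S,|\beta^*|,w)\le p^a$. The preconditioner may therefore be told the support, the magnitudes and the noise for free. The information it needs concerns the signs.

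## 5 A Matching Construction

### 5.1 Rank-one corrections of whitening

Let $\beta_{\min}=\min_{i\in S}|\beta^*_i|$.

**Theorem 2.** *Assume (A1)–(A3), and suppose that $\|P_0w\|_2\le p^{-3}\beta_{\min}$ with probability tending to one. Let $b\ge0$ and $c>1-\min\{b,\theta\}$. There is a scheme computed from $X,y,k$, with $B\le p^b$ and*
$$P_X=P_y=(I+z_*h^\top)^{-1}P_0,\qquad z_*,h\in\mathbb R^n, \tag{9}$$
*with the following property. With probability tending to one, there is a penalty at which (2) has a unique solution, and this solution has the correct signed support. If $c>1$, one may take $h=0$, which is JR.*

When $c<1$, the certificate proposed by JR violates about $p^{1-c}$ of the constraints in (6). We let $h$ be a combination of the offending columns that clips these coordinates. The main work is to show that this creates no new violations. Correcting a certificate on an exceptional set goes back to Candès and Tao [4], who relied on restricted isometry. We use second-order concentration in the signs instead.

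Taking $z_*$ to be one signed column of the support turns the corrected vector into the certificate of (9). The pair $(z_*,h)$ has a short description, which bounds the budget.

The scheme finds $(z_*,h)$ from a preliminary basis pursuit fit, which already identifies the signed support. Its purpose is to show that Theorem 1 is sharp, and we do not propose it as a practical method.

### 5.2 Extension to basis pursuit

The case of unlimited budget gives a statement that involves no preconditioner.

**Corollary 1.** *Assume (A1)–(A3) and $w=0$. Consider the problem $\min\{\|\beta\|_1:X\beta=y\}$. If $c>1-\theta$, then $\beta^*$ is its unique solution with probability tending to one. If $c<1-\theta$, then $\beta^*$ is a solution with probability tending to zero.*

Since $(1-\theta)\log p\sim\log(p/k)$, the threshold is $2k\log(p/k)$, as for Gaussian designs.

## 6 Conclusions

Under (A1)–(A3) and at low noise, one number determines the best sample size attainable by Preconditioned Lasso algorithms: the information that the preconditioner takes from the response. Whitening is optimal when this is $p^{o(1)}$. A polynomial budget lowers the threshold continuously until it meets that of basis pursuit.

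Our results do not cover correlations that survive whitening, signs known in advance, or rescaling of columns after preconditioning. The lower bound allows any noise level, but the construction needs polynomially small noise. The joint trade-off among budget, sample size and signal strength remains open.

## References

[1] S. Bobkov, F. Götze and H. Sambale. Higher order concentration of measure. *Commun. Contemp. Math.*, 2019.

[2] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.

[3] E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 2009.

[4] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 2005.

[5] S. Chrétien and S. Darses. Invertibility of random submatrices via tail decoupling and a matrix Chernoff inequality. *Statist. Probab. Lett.*, 2012.

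[6] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

[7] C. Dossal, M.-L. Chabanol, G. Peyré and J. Fadili. Sharp support recovery from noisy random measurements by $\ell_1$ minimization. arXiv:1101.1577.

[8] R. Dudeja, S. Sen and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory*, 2024.

[9] P. Gopalan and A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 2020.

[10] J. Huang and N. Jojic. Variable selection through correlation sifting. *RECOMB*, 2011.

[11] J. Jia and K. Rohe. Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584. Published as: Preconditioning the Lasso for sign consistency, *Electron. J. Statist.*, 2015.

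[12] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

[13] H. Monajemi, S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration and D. Donoho. Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices. *PNAS*, 2013.

[14] D. Paul, E. Bair, T. Hastie and R. Tibshirani. "Preconditioning" for feature selection and regression in high-dimensional problems. *Ann. Statist.*, 2008.

[15] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[16] W. Su, M. Bogdan and E. Candès. False discoveries occur early on the Lasso path. *Ann. Statist.*, 2017.

[17] M. Talagrand. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proc. Amer. Math. Soc.*, 1988.

[18] P. Tardivel and M. Bogdan. On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723.

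[19] J. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 2009.

[22] F. Wauthier, N. Jojic and M. Jordan. A comparative framework for preconditioned Lasso algorithms. *NIPS*, 2013.

---

# Supplementary Material

Write $L=\log p$, so that $\delta=L^{-6}$ and $\nu\sim1/(2cL)$. Constants may depend on the fixed parameters $a,b,c,\theta,\epsilon$. All asymptotic bounds are uniform over designs satisfying (A2), regular supports and column indices. We repeatedly use
$$ZZ^\top=\frac pnI,\qquad G^2=\frac pnG,\qquad Gv=\frac pnv\quad\text{for }v\in W .$$

## A Proof of Lemma 1

We combine decoupling with the matrix Chernoff inequality, as in [5], and use the Poisson form of its tail [20]. Let $Y_i$ be independent positive semidefinite matrices of dimension at most $p$, with $\|Y_i\|\le R$ and $\|\mathbb E\sum Y_i\|\le M$. Then
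$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le p\,(eM/t)^{t/R}\qquad\text{for }t\ge eM. \tag{10}$$

Include each index in $S$ independently with probability $k/p$. Since $\mathbb P(|S|=k)\ge1/(p+1)$, it suffices to obtain failure probabilities $o(1/p)$ in this model.

**Inner products.** The sum $\sum_{i\in S\setminus\{j,l\}}G_{ji}G_{il}$ has mean
$$\nu G_{jl}+O(k/p)=\nu\mathbf 1\{j=l\}+O(\delta).$$
Its terms are bounded by $\delta^2$, and its variance is at most $(k/p)\delta^2\sum_iG_{ji}^2\le2\nu\delta^2$. By Bernstein's inequality, for large $C_0$ all these sums lie within $C_0\delta$ of $\nu\mathbf 1\{j=l\}$, except with probability $p^{-8}$.

**Operator norm.** Fix $\epsilon>0$ and $T\subseteq[p]$. The sets $S_1=S\cap T$ and $S_2=S\setminus T$ are independent. Apply (10) to $\sum_{i\in S_1}z_iz_i^\top$ with $R=2$ and $M=\nu$. Together with the previous step, this shows that, except with probability $2p^{-8}$,
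$$\|G_{S_1S_1}\|\le L/\sqrt{\log L},\qquad \max_{i\notin T}\|G_{S_1i}\|_2^2\le2\nu .$$

Condition on such an $S_1$, and apply (10) to $\sum_{i\in S_2}G_{S_1i}G_{iS_1}$. Now $R=2\nu=O(1/L)$ and $M=\nu L/\sqrt{\log L}=o(1)$. Hence $\|G_{S_1S_2}\|\le\epsilon$ except with probability $p^{-8}$. As $\|G\|\le p$, we obtain
$$\mathbb E\big(\|G_{S_1S_2}\|-\epsilon\big)_+\le3p^{-7}.$$

The off-diagonal part of $G_{SS}$ is four times the average of $G_{S_1S_2}$, padded with zeros, over a uniformly random $T$. By Jensen's and Markov's inequalities, its norm exceeds $5\epsilon$ with probability at most $12p^{-7}/\epsilon$. The diagonal is within $\delta$ of $I$, and $\epsilon$ was arbitrary. $\square$

We record some consequences for regular $S$. First,
$$\|g_j\|_2^2=(1+o(1))\nu,\qquad \sum_{l\notin S}g_lg_l^\top\preceq(G^2)_{SS}\preceq\frac{2p}nI . \tag{11}$$
Next, define $\omega_{jl}=\langle g_j,g_l\rangle^2+\sum_{i\in S}g_{ji}^2g_{li}^2$. By (7) and (11),
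$$\omega_{jj}\le2\nu^2,\qquad \omega_{jl}=O(\delta^2)\ \ (j\ne l),\qquad \sum_{l\notin S}\omega_{jl}\le\frac{5\nu p}n . \tag{12}$$

## B Proofs of Section 4

Functions of $s$ are regarded as elements of $L^2(\{\pm1\}^S)$ with the uniform measure.

### B.1 Test functions

**Lemma 3.** *Let $0<a<1-c$. There is $\epsilon\in(0,1)$ such that, for every regular $S$, there are real functions $\psi_j$, $j\notin S$, with these properties.*

*(i) Each $\psi_j$ is orthogonal to every coordinate function $s_i$.*

*(ii) $\mathbb E_s\big|\frac{1+\epsilon}\nu\langle g_j,s\rangle+\psi_j(s)\big|\le1+o(1)$.*

*(iii) The Gram matrix of the $\psi_j$ has operator norm $\Lambda=o(p^{1-a}+p/n)$.*

*Proof.* Choose $\epsilon$ so that $2c(1+\epsilon)^2/(2-\epsilon)<1-a$. Put
$$\tau=\frac{1+\epsilon}{\sqrt\nu},\qquad u_j=\frac{g_j}{\|g_j\|_2},\qquad \zeta=\tau+\mathrm i\xi,\quad \xi\sim\mathcal N(0,1-\epsilon).$$
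The moments $M_d=\mathbb E\zeta^d$ are real, and $M_1=\tau$. Define
$$\Phi_j(s)=\mathbb E_\xi\prod_{i\in S}(1+\zeta u_{ji}s_i)=\sum_{A\subseteq S}M_{|A|}\prod_{i\in A}u_{ji}s_i .$$
Let $\Phi_j^d$ be its part of degree $d$. With $e_d$ the elementary symmetric polynomial,
$$\mathbb E_s[\Phi_j^d\Phi_l^d]=M_d^2\,e_d\big((u_{ji}u_{li})_i\big),\qquad \mathbb E_s[(\Phi_j^d)^2]\le\frac{M_d^2}{d!}. \tag{13}$$

Let $\zeta'$ be an independent copy of $\zeta$. For $1\le r<1/(1-\epsilon)$, Gaussian integration in the variables $(\xi\pm\xi')/\sqrt2$ gives
$$\sum_{d\ge0}\frac{M_d^2r^d}{d!}=\mathbb Ee^{r\zeta\zeta'}=\frac1{\sqrt{1-r^2(1-\epsilon)^2}}\exp\Big(\frac{r\tau^2}{1+r(1-\epsilon)}\Big). \tag{14}$$
The interchange of sum and expectation is justified by $\mathbb Ee^{r|\zeta||\zeta'|}<\infty$.

**The $L^1$ norm.** We have $\tau\|u_j\|_\infty=O(\delta L)\to0$. Set $Y_i=u_{ji}s_i/(1+\tau u_{ji}s_i)$. Then
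$$\Phi_j(s)=\prod_i(1+\tau u_{ji}s_i)\cdot\mathbb E_\xi\prod_i(1+\mathrm i\xi Y_i).$$
The first factor is positive and has mean one. Uniformly in $s$, we have $\max_i|Y_i|\to0$ and $\sum_iY_i^2\to1$. Write $Y=\sum_iY_i$. For each fixed $\xi$, uniformly in $s$,
$$\prod_i(1+\mathrm i\xi Y_i)=e^{\mathrm i\xi Y+\xi^2/2}+o(1).$$
The product is bounded in modulus by $e^{(1+\epsilon/2)\xi^2/2}$, which is integrable against the law of $\xi$. By dominated convergence, the second factor equals
$$\epsilon^{-1/2}e^{-(1-\epsilon)Y^2/(2\epsilon)}+o(1)$$
uniformly in $s$. The main term is positive, so the negative part of $\Phi_j$ has mean $o(1)$. Since $\mathbb E_s\Phi_j=1$, we get $\mathbb E_s|\Phi_j|=1+o(1)$.

**Truncation.** Taking the odd part does not increase the $L^1$ norm. By (13), and by (14) with $r=1+\epsilon/2$, the terms of degree above $C_1L$ have $L^2$ norm $o(1)$ for a sufficiently large constant $C_1$. Therefore
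$$\psi_j=\frac{\|g_j\|_2}{\sqrt\nu}\sum_{\substack{3\le d\le C_1L\\ d\text{ odd}}}\Phi_j^d$$
satisfies (i) and (ii).

**The Gram matrix.** By (14) with $r=1$, its diagonal entries are $O(e^{\tau^2/(2-\epsilon)})=o(p^{1-a})$.

For $j\ne l$, put $x_i=u_{ji}u_{li}$ and $t_{jl}^2=(\sum_ix_i)^2+\sum_ix_i^2$. By (12),
$$t_{jl}=O(\delta L),\qquad \sum_{l\neq j}t_{jl}^2=O(p/k).$$
For complex $z$, the inequality $|1+zx_i|^2\le\exp(2x_i\operatorname{Re}z+|z|^2x_i^2)$ shows that $|\prod_i(1+zx_i)|\le e^{3/2}$ when $|z|\,t_{jl}\le1$. Cauchy's estimate then gives
$$|e_d(x)|\le e^{3/2}t_{jl}^d .$$
(Sharper bounds of this kind appear in [9].) Also $M_d^2\le(\tau+\sqrt d)^{2d}\le(CL)^d$ for $d\le C_1L$.

Since $Lt_{jl}\to0$, summing (13) over $d$ yields $|\mathbb E_s\psi_j\psi_l|=O(L^3t_{jl}^3)$. Each off-diagonal absolute row sum is therefore
$$O(\delta L^4p/k)=O(\delta L^5p/n)=o(p/n).$$
Gershgorin's theorem proves (iii). $\square$

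### B.2 Proof of Lemma 2

Take $\epsilon$, $\psi_j$ and $\Lambda$ from Lemma 3, and put $\kappa=\epsilon^2/16$. Since $v(s)\in W$,
$$\sum_{j\notin S}g_jv_j=\frac pnv_S-G_{SS}v_S .$$
Moreover $\mathbb E_s\langle s,v_S\rangle\ge k-\sqrt{kD}\ge(1-\epsilon/4)k$. It follows that
$$\sum_{j\notin S}\mathbb E_s\Big[\frac{1+\epsilon}\nu\langle g_j,s\rangle v_j\Big]\ge(1+\epsilon)(1-\epsilon/4)p-O(n)\ge\Big(1+\frac\epsilon2-o(1)\Big)p .$$
By Lemma 3(ii) and the bound on $\|v\|_\infty$, adding $\sum_j\mathbb E_s[\psi_jv_j]$ to the left side gives at most $(1+o(1))p$. Hence
$$\Big|\sum_{j\notin S}\mathbb E_s[\psi_jv_j]\Big|\ge\Big(\frac\epsilon2-o(1)\Big)p . \tag{15}$$

Let $\mathcal V\subseteq L^2$ be the span of the functions $v_1,\dots,v_p$, and let $\Pi$ project onto it. Its dimension $d$ is the rank of the matrix $(v_j(s))_{j,s}$, so $d\le\dim E$. Take an orthonormal basis $f_1,\dots,f_d$ of $\mathcal V$, and let $f_t^\perp$ be the component of $f_t$ orthogonal to all the $s_i$. The $s_i$ are orthonormal, so
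$$\sum_t\|f_t^\perp\|_{L^2}^2=d-\sum_{i\in S}\|\Pi s_i\|_{L^2}^2=d-k+\sum_{i\in S}\operatorname{dist}(s_i,\mathcal V)^2\le\dim E-k+D .$$
By Lemma 3(i) and (iii),
$$\sum_j\|\Pi\psi_j\|_{L^2}^2=\sum_t\sum_j\big(\mathbb E_s[\psi_jf_t^\perp]\big)^2\le\Lambda(\dim E-k+D).$$
Each $v_j$ lies in $\mathcal V$ and has norm at most $2$. The left side of (15) is thus at most $2\sqrt{p\Lambda(\dim E-k+D)}$. For large $p$ we conclude that
$$\dim E-k+D\ge\frac{\epsilon^2p}{17\Lambda}>\min\{p^a,n\}.\qquad\square$$

### B.3 From a set of signs to the whole cube

For a subspace $E\subseteq W$ and $r\ge0$, define
$$\mathcal G(E,r)=\big\{s:\ \text{some }v\in E\text{ has }\|v\|_\infty\le1+p^{-1/2}\text{ and }\|v_S-s\|_2^2\le r\big\}.$$

**Lemma 4.** *If $\mathcal G(E,r)$ has probability $\pi>0$, there is a map $v:\{\pm1\}^S\to E$ with $\max_s\|v(s)\|_\infty\le1+p^{-1/2}$ and $D\le2r+16\log(1/\pi)$.*

*Proof.* Talagrand's inequality [17] states that every nonempty $\mathcal G\subseteq\{\pm1\}^k$ satisfies
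$$\mathbb E_s\exp\big(\operatorname{dist}(s,\operatorname{conv}\mathcal G)^2/8\big)\le1/\mathbb P(\mathcal G).$$
By Jensen's inequality, the mean squared distance is at most $8\log(1/\pi)$. Write the point of $\operatorname{conv}\mathcal G(E,r)$ nearest to $s$ as a convex combination of elements of $\mathcal G(E,r)$. Let $v(s)$ be the same combination of their associated vectors in $E$. The bound on $\|v\|_\infty$ is preserved, and
$$\|v_S(s)-s\|_2\le\sqrt r+\operatorname{dist}(s,\operatorname{conv}\mathcal G(E,r)).$$
Square and take expectations. $\square$

### B.4 Covering the regularization path

**Lemma 5.** *Fix $P$, $S$, $|\beta^*|$, $w$ and an integer $0\le m\le k$. For large $p$, there is a family of at most $p^{m+5}$ subspaces of $W$, each of dimension at most $k+m+1$, with the following property. Every $s$ for which $\operatorname{Err}(P)\le m$ belongs to $\mathcal G(E,8m+1)$ for some $E$ in the family.*

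*Proof.* Take a solution with at most $m$ errors. Let $F$ be a set of $m$ indices containing the errors, and put $T=S\cup F$. The solution is supported in $T$. Its certificate equals $s$ on $S\setminus F$, so $\|v_S-s\|_2^2\le4m$.

Let $H_T$ project onto the span of $\bar X_T$. Splitting the residual in (6) along $H_T$ and $I-H_T$ gives
$$v=\bar X^\top(\bar X_T^\top)^+v_T+t\,\bar X^\top(I-H_T)\bar y,\qquad t=\frac1{n\lambda}.$$
Here $v_T$ is linear in $(s,v_F)$, and $\bar y$ is affine in $s$. Thus $v\in E_t\triangleq\operatorname{range}(A_0+tA_1)$. The matrices $A_0,A_1$ have $d=k+m+1\le p$ columns, all in $W$. They depend on $F$ but not on $s$ or $\lambda$.

Choose a set of columns $K_t$ of $A_0+tA_1$ that is a basis at a point of maximal rank. Outside the at most $2d$ zeros of $\det(K_t^\top K_t)$, the projector onto $E_t$ is
$$\Pi_t=K_t(K_t^\top K_t)^{-1}K_t^\top .$$
Each entry lies in $[-1,1]$ and is a ratio of polynomials of degree at most $2d$. A nonconstant entry takes each value at most $2d$ times, so its total variation is at most $4d$. The curve $\Pi_t$ therefore has length at most $4dp^2$ in operator norm.

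Take a $1/p$-net of this curve and add the exceptional values of $t$. This gives at most $p^5$ subspaces, one of which contains a vector $v'$ with
$$\|v'-v\|_2\le\|v\|_2/p\le p^{-1/2}.$$
Then $\|v'\|_\infty\le1+p^{-1/2}$ and $\|v'_S-s\|_2^2\le8m+1$. There are at most $p^m$ choices of $F$. $\square$

### B.5 Proof of Theorem 1

**Part (a).** Choose $a<a'<\min\{1-c,\theta\}$ and let $m=\lfloor p^a\rfloor$. Fix $P$, a regular $S$, the magnitudes and the noise. Let $E$ be a subspace from Lemma 5.

Suppose that $\mathcal G(E,8m+1)$ has probability at least $\exp(-p^{a'}/20)$. Lemma 4 gives a map with $D\le16m+2+0.8p^{a'}=o(k)$. For large $p$,
$$\dim E-k+D\le17m+3+0.8p^{a'}<p^{a'}=\min\{p^{a'},n\}.$$
This contradicts Lemma 2 with exponent $a'$. A union bound over the family now gives
$$\mathbb P_s\big(\operatorname{Err}(P)\le p^a\big)\le p^{m+5}e^{-p^{a'}/20}\le e^{-p^{a'}/40}. \tag{16}$$

For a general scheme, let $\mathcal E$ be the event that $S$ is regular and $\operatorname{Err}(P)\le p^a$. Let $\mathbb Q$ be the law obtained by replacing $s$ with fresh uniform signs while keeping $(P,S,|\beta^*|,w)$. By (16), $\mathbb Q(\mathcal E)\le e^{-p^{a'}/40}$. The chain rule and the data processing inequality give
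$$B\ge I(s;P\mid S,|\beta^*|,w)=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\,\frac{p^{a'}}{40}-\log2 .$$
Thus $\mathbb P(\mathcal E)\to0$, and Lemma 1 finishes the proof.

**Part (b).** Choose $\theta<a<1-c$, so that $\min\{p^a,n\}=n$ for large $p$. Take $\kappa$ from Lemma 2. For $E=W$, inequality (8) is impossible when $D\le\kappa k$. By Lemma 4, every regular $S$ therefore satisfies
$$\mathbb P_s\big(\mathcal G(W,\kappa k/4)\big)\le e^{-\kappa k/32}. \tag{17}$$
If any pair $P$ has $\operatorname{Err}(P)\le\kappa k/16$, its certificate shows that $s\in\mathcal G(W,\kappa k/4)$. Take $\kappa_0=\kappa/16$.

For the last assertion, use (b) if $b\ge\theta$. Otherwise use (a) with $b<a<\min\{1-c,\theta\}$. $\square$

## C Proofs of Section 5

### C.1 Clipping the certificate

Let $H_S$ project onto the span of $Z_S$. For $h\in\mathbb R^n$, define
$$\chi=Z_SG_{SS}^{-1}s-(I-H_S)h,\qquad v=Z^\top\chi . \tag{18}$$
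Then $v\in W$ and $v_S=s$.

**Lemma 6.** *Let $c>1-\min\{b,\theta\}$. There are $\epsilon>0$ and a rule computing $h$ from $(X,S,s)$ such that, for every regular $S$, the following holds with probability $1-o(1)$ over $s$.*

*(i) $\|v_{S^c}\|_\infty\le1-\epsilon$.*

*(ii) If $c>1$, then $h=0$. Otherwise $h=Z\alpha$, where $\alpha$ has at most $p^{b'}$ nonzero entries for a fixed $b'<\min\{b,\theta\}$. Each entry is $O(1)$ and is an integer multiple of $p^{-2}$.*

*Proof.* If $c>1$, take $h=0$. Then $v_j=g_j^\top G_{SS}^{-1}s$, and $\|G_{SS}^{-1}g_j\|_2^2=(1+o(1))\nu$. Hoeffding's inequality and a union bound prove (i).

Suppose $c\le1$. Choose $\epsilon\in(0,1/4)$, $c'$ and $b'$ with
$$c'<c(1-4\epsilon)^2,\qquad 1-c'<b'<\min\{b,\theta\}.$$
Put $\varrho=p^{-c'}$. Then $\varrho p/n$ is at most a negative power of $p$.

Fix an odd $C^3$ function $f$, with its first three derivatives bounded, such that $f(t)=0$ for $|t|\le1-3\epsilon$ and $|t-f(t)|\le1-2\epsilon$ for all $t$. For $l\notin S$, set
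$$U_l=\langle g_l,s\rangle,\qquad J_l=\mathbf 1\{|U_l|\ge1-4\epsilon\},\qquad h=\sum_{l\notin S}f(U_l)z_l .$$
We round the coefficients at the end.

**Step 1: large coordinates are jointly rare.** Let $r=\lceil L\rceil$. By (7), any signed sum of $t\le r$ distinct vectors $g_l$ has squared norm $(1+o(1))t\nu$. Hoeffding's inequality and a union bound over the $2^t$ signs give
$$\mathbb E[J_{l_1}\cdots J_{l_t}]\le\varrho^t$$
for distinct indices. Consequently, for nonnegative weights $x_l$,
$$\Big\|\sum_lx_lJ_l\Big\|_{L^r}\le\varrho\sum_lx_l+r\max_lx_l . \tag{19}$$
Indeed, expand the $r$th power and sum over one index at a time. Each index is either new, which contributes a factor $\varrho$, or repeats one of fewer than $r$ earlier indices.

**Step 2: decomposition.** For $j,l\notin S$, let
$$R_{jl}=z_j^\top(I-H_S)z_l=G_{jl}-g_j^\top G_{SS}^{-1}g_l .$$
Regularity and $ZZ^\top=(p/n)I$ imply
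$$R_{jj}=1+o(1),\qquad \max_{l\ne j}|R_{jl}|=o(1/L),\qquad \sum_lR_{jl}^2\le2p/n . \tag{20}$$
By Hoeffding's inequality, with probability $1-o(1)$ we have $\max_j|U_j|=O(1)$ and $\max_j|g_j^\top(G_{SS}^{-1}-I)s|=o(1)$. On this event,
$$v_j=U_j-f(U_j)-F_j+o(1),\qquad F_j\triangleq\sum_{l\ne j}R_{jl}f(U_l). \tag{21}$$
It remains to show that $\max_j|F_j|\to0$ in probability.

**Step 3: a second-order moment inequality.** Let $\partial_iF$ be half the difference between the values of $F$ at $s_i=1$ and $s_i=-1$. The moment inequality of [2, Theorem 2] implies
$$\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla F\|_2\big\|_{L^r}\qquad(r\ge2).$$
As in [1], apply it again to $\|\nabla F\|_2$, whose discrete gradient has norm at most $\|\nabla^2F\|_{\rm HS}$. The Poincaré inequality bounds $\mathbb E\|\nabla F\|_2^2$ by $\|\mathbb E\nabla F\|_2^2+\mathbb E\|\nabla^2F\|_{\rm HS}^2$. Hence
$$\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\|\mathbb E\nabla F\|_2+Cr\,\big\|\,\|\nabla^2F\|_{\rm HS}\big\|_{L^r}. \tag{22}$$

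**Step 4: the derivatives.** Since $F_j$ is odd, $\mathbb EF_j=0$. For large $p$ we have $4\delta<\epsilon$, so $f$ vanishes within distance $4\delta$ of $U_l$ whenever $J_l=0$. The mean value theorem gives
$$\partial_if(U_l)=g_{li}\big[f'(U_l)+O(|g_{li}|)J_l\big],$$
$$\partial_i\partial_{i'}f(U_l)=g_{li}g_{li'}\big[f''(U_l)+O(|g_{li}|+|g_{li'}|)J_l\big]\qquad(i\ne i').$$
Also $\partial_i\partial_i=0$.

By (11), the matrix $(g_{li})$ has norm at most $\sqrt{2p/n}$. The matrix $(g_{li}^2)$ obeys the same bound, because its row sums are at most $1$ and its column sums are at most $2p/n$. Using $|f'(U_l)|\le CJ_l$, $\mathbb EJ_l\le\varrho$ and (20), we find
$$\|\mathbb E\nabla F_j\|_2=O(\varrho p/n).$$

Next expand the squared Hilbert–Schmidt norm of the Hessian, treating the main terms and the remainders separately. The main terms produce $\langle g_l,g_{l'}\rangle^2$. The remainders produce at most a constant times $\sum_ig_{li}^2g_{l'i}^2$, since $\sum_i|g_{li}g_{l'i}|\le1$. Thus
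$$\|\nabla^2F_j\|_{\rm HS}^2\le C\sum_{l,l'\ne j}|R_{jl}R_{jl'}|\,J_lJ_{l'}\,\omega_{ll'}\le C\Big(\sum_{l\ne j}R_{jl}^2J_l\Big)\Big(\max_l\sum_{l'}\omega_{ll'}J_{l'}\Big).$$
By (19) and (20), the first factor has $L^r$ norm $o(1/L)$. By (12) and (19), the second has $L^r$ norm $O(1/L)$, because a maximum of $p$ terms costs only a factor $p^{1/r}\le e$.

The Cauchy–Schwarz inequality now gives $\big\|\,\|\nabla^2F_j\|_{\rm HS}\big\|_{L^r}=o(1/L)$. By (22), $\|F_j\|_{L^r}=o(1)$, and therefore $\|\max_j|F_j|\|_{L^r}=o(1)$.

**Step 5: conclusion.** By (21), $\|v_{S^c}\|_\infty\le1-2\epsilon+o(1)$ with probability $1-o(1)$. The number of nonzero coefficients of $h$ is at most $\sum_lJ_l$, whose mean is at most $p^{1-c'}=o(p^{b'})$. Rounding each coefficient to the nearest multiple of $p^{-2}$ creates no new nonzero entries and changes each $v_j$ by $O(1/p)$. $\square$

### C.2 Proof of Theorem 2

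Work on the event that $S$ is regular, the conclusions of Lemma 6 hold, and $\|P_0w\|_2\le p^{-3}\beta_{\min}$. Its probability tends to one.

**The preconditioner.** Let $i$ be the first index in $S$, and put $z_*=s_iz_i$. If $|1+h^\top z_*|<1/4$, replace $h$ by $h+z_*$. This leaves (18) unchanged and ensures $|1+h^\top z_*|\ge1/4$. The matrix $N=I+z_*h^\top$ is then invertible, and $\|N\|$ and $\|N^{-1}\|$ are $O(p)$. Take $P_X=P_y=N^{-1}P_0$, so that $\bar X=N^{-1}Z$.

Since $N$ preserves the span of $Z_S$, this is also the span of $\bar X_S$. Moreover $z_*^\top\chi=s_iv_i=1$, so
$$N^\top\chi=\chi+h\in\operatorname{span}(\bar X_S),\qquad \bar X^\top N^\top\chi=v .$$
As $v_S=s$, these two facts imply
$$v=\bar X^\top\bar X_S(\bar X_S^\top\bar X_S)^{-1}s. \tag{23}$$

**Recovery.** Choose $n\lambda=p^{-5/2}\beta_{\min}$ and put $\bar w=N^{-1}P_0w$. Define $\hat\beta_{S^c}=0$ and
$$\hat\beta_S=\beta^*_S+\bar X_S^+\bar w-n\lambda(\bar X_S^\top\bar X_S)^{-1}s .$$
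Since $\|\bar X_S^+\|=O(p)$,
$$\|\hat\beta_S-\beta^*_S\|_2=O\big(p^{-1}+\sqrt{k/p}\big)\beta_{\min}=o(\beta_{\min}).$$
The signs are therefore correct, and the certificate of $\hat\beta$ equals $s$ on $S$. Using (23) and $(I-H_S)N^{-1}=I-H_S$, its coordinate $j\notin S$ is
$$v_j+\frac{z_j^\top(I-H_S)P_0w}{n\lambda}.$$
This has modulus at most $1-\epsilon+2p^{-1/2}<1$, so $\hat\beta$ solves (2). All solutions share the same fit and certificate. They must therefore vanish off $S$, and since $\bar X_S$ has full column rank, the solution is unique.

**Computing the preconditioner from the data.** Let $\tilde\beta$ minimize $\|\beta\|_1$ subject to $X\beta=y$. The vector $\eta=X^+w$ satisfies $\|\eta\|_1\le\sqrt n\,\|P_0w\|_2$, and $\beta^*+\eta$ is feasible. Since $v\in W$, we have $\langle v,\tilde\beta\rangle=\langle v,\beta^*+\eta\rangle$. Hence
$$\epsilon\|\tilde\beta_{S^c}\|_1\le\|\tilde\beta\|_1-\langle v,\tilde\beta\rangle\le2\|\eta\|_1 .$$
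Also $Z_S(\tilde\beta_S-\beta^*_S)=P_0w-Z_{S^c}\tilde\beta_{S^c}$. With (7), this gives
$$\|\tilde\beta-\beta^*\|_\infty\le C\sqrt n\,\|P_0w\|_2=o(\beta_{\min}). \tag{24}$$
The $k$ entries of $\tilde\beta$ largest in modulus, with their signs, therefore equal $(S,s)$. The scheme applies the construction above to this estimate.

**The budget.** If $c>1$, the scheme always outputs $P_0$, and $B=0$. Otherwise, list all invertible matrices of the form (9) with $z_*\in\{\pm z_j\}$ and $h=Z\alpha$, where $\alpha$ has at most $p^{b'}+1$ nonzero entries from $p^{-2}\mathbb Z\cap[-p,p]$. The list contains $P_0$. On the event above, the construction yields a member of the list. Whenever the construction is undefined or falls outside the list, the scheme outputs $P_0$.

The logarithm of the length of the list is $O(p^{b'}\log p)$. Hence $B\le p^b$ for large $p$. $\square$

### C.3 Proof of Corollary 1

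If $c>1-\theta$, apply Lemma 6 with $b=\theta$. With $w=0$, inequality (24) shows that every basis pursuit solution equals $\beta^*$.

If $c<1-\theta$ and $\beta^*$ is a solution, linear programming duality supplies $v\in W$ with $v_S=s$ and $\|v\|_\infty\le1$. Thus $s\in\mathcal G(W,0)$. By (17) and Lemma 1, this has probability tending to zero. $\square$
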